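# Sharp Moment Conditions for the Almost Sure Convergence of the ADAM Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barakat and Bianchi proved that decreasing stepsize ADAM converges almost surely to critical points when the stepsizes are square summable and the stochastic gradients have four moments. Stochastic gradient descent needs only two. We show that the fourth moment is necessary. For stepsizes of order $n^{-\kappa}$ and objectives with a Lipschitz gradient, a noise moment of order $p$ guarantees almost sure convergence if and only if $\kappa p\ge2$. Our main counterexample has bounded iterates and convergent objective values, but its gradients do not tend to zero. We then show that if the Hessian is continuous, $p>\max(2,2/\kappa-2)$ suffices. Over the square summable polynomial stepsizes, the critical number of moments is therefore four for $C^{1,1}$ objectives and two for $C^2$ objectives.

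## 1. Introduction

Let $F(x)=\mathbb E f(x,\xi)$ be a possibly non-convex function on $\mathbb R^d$, accessible only through the gradients of $f$ at iid samples $\xi_n$. Suppose that $F$ is bounded below, $\nabla F$ is Lipschitz, and the stepsizes satisfy $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. Stochastic gradient descent (SGD) then achieves $\nabla F(x_n)\to0$ with probability one (w.p.1) whenever the noise has bounded variance [4].

Barakat and Bianchi [1, Ths. 5.2 and 5.4] proved this conclusion for a decreasing stepsize version of ADAM [13], assuming a moment of order four. That moment controls the average $v_n$ of the squared gradients, which can otherwise be unbounded. However, a large $v_n$ only shortens the steps, so one might expect the iterates themselves to converge under weaker assumptions. We determine how far the moment assumption can be weakened.

**Contributions**

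- For $\gamma_n\asymp n^{-\kappa}$, $0<\kappa<1$, and every $p<2/\kappa$, we construct a problem with $p$ noise moments on which $\nabla F(x_n)\not\to0$ with probability arbitrarily close to one. Hence the exponent $4$ in [1] cannot be lowered, and ADAM can fail where SGD with the same stepsizes converges.
- We prove the matching positive result for $p\ge2/\kappa$. It includes stability, even for stepsizes that are not square summable.
- For $C^2$ objectives we prove convergence when $p>\max(2,2/\kappa-2)$, although $v_n$ may then be unbounded.

Section 2 describes the setting, Sections 3 and 4 state the results, and Section 5 discusses earlier work. The proofs are in Sections 6 and 7.

**Notations.** Operations and inequalities on vectors are componentwise. We write $\|u\|_D^2=\sum_iD_iu_i^2$ for a positive vector $D$, $u_+=\max(u,0)$, and $\mathsf d(x,A)$ for the distance from $x$ to $A$. The letters $c,C$ denote positive constants independent of the time indices. In pathwise statements they may depend on the outcome.

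## 2. The ADAM Algorithm

### 2.1. Algorithm and Assumptions

Fix $\varepsilon>0$ and $x_0\in\mathbb R^d$. Set $m_0=v_0=0$ and $g_n=\nabla f(x_{n-1},\xi_n)$. The decreasing stepsize algorithm of [1] is
$$
\begin{aligned}
m_n&=\alpha_nm_{n-1}+(1-\alpha_n)g_n,\qquad v_n=\beta_nv_{n-1}+(1-\beta_n)g_n^2,\\
x_n&=x_{n-1}-\gamma_nD_nm_n,\qquad D_n=\frac{1}{r_n\big(\varepsilon+\sqrt{v_n/\bar r_n}\big)},
\end{aligned}\tag{2.1}
$$
with the bias corrections $r_n=1-\prod_{k\le n}\alpha_k$ and $\bar r_n=1-\prod_{k\le n}\beta_k$.

**Assumption 2.1.** The map $f$ is measurable and $C^1$ in $x$, the variables $f(0,\xi)$ and $\nabla f(0,\xi)$ are integrable, and $\mathbb E\|\nabla f(x,\xi)-\nabla f(y,\xi)\|^2\le L^2\|x-y\|^2$ for some $L$ and all $x,y$.

Then $\nabla F=\mathbb E\nabla f(\cdot,\xi)$ is $L$-Lipschitz. Let $\mathcal S$ be the set of critical points of $F$.

**Assumption 2.2.** $F$ is coercive, $\liminf_{\|x\|\to\infty}\|\nabla F(x)\|>0$, and $F(\mathcal S)$ has an empty interior.

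**Assumption 2.3.** There is a random variable $G\ge0$ with $\mathbb EG^p<\infty$ such that
$$\mathbb P\big(\|\nabla f(x,\xi)-\nabla F(x)\|>u\big)\le\mathbb P(G>u)\qquad\text{for all }x,u.$$

For $p\ge1$, let $\mathcal P_p$ be the class of problems, in any dimension, that satisfy Assumptions 2.1 to 2.3. A uniformly bounded noise moment of any order larger than $p$ implies Assumption 2.3.

### 2.2. Asymptotic Regime

The following assumption holds throughout the paper.

**Assumption 2.4.** For $n\ge1$, $\gamma_n=\gamma_0(n+1)^{-\kappa}$, $\alpha_n=1-a\gamma_n$ and $\beta_n=1-b\gamma_n$, where $\gamma_0>0$, $\kappa\in(0,1]$, $0<b<4a$ and $\gamma_1\max(a,b)<1$.

For $\kappa>1/2$ these sequences meet all the stepsize conditions of [1, Ths. 5.2 and 5.4].

## 3. Objectives with a Lipschitz Gradient

### 3.1. Stability and Convergence

**Theorem 3.1 (Stability).** *Suppose that $p>2$ and $\kappa p>1$, or that $(\kappa,p)=(1,2)$. For every problem in $\mathcal P_p$, w.p.1, $(x_n)$ is bounded and $F(x_n)$ converges to a point of $F(\mathcal S)$.*

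**Theorem 3.2 (Convergence).** *Suppose that $\kappa p\ge2$. For every problem in $\mathcal P_p$, w.p.1, $(x_n,m_n,v_n)$ is bounded, $m_n\to0$ and $\mathsf d(x_n,\mathcal S)\to0$.*

### 3.2. Lower Bounds

**Theorem 3.3 (Non-convergence).** *Let $\kappa<1$, $1\le p<2/\kappa$ and $\delta\in(0,1)$. There are a problem in $\mathcal P_p$ with $d=5$ and an initial point such that:*

*i) the maps $\nabla f(\cdot,\xi)$ have a common Lipschitz constant, the noise has bounded variance, and $\mathbb E(\partial_if(x,\xi))^2\ge1/2$ for all $x$ and $i$;*

*ii) w.p.1, $(x_n)$ is bounded and $F(x_n)$ converges;*

*iii) $\mathbb P(\limsup_n\|\nabla F(x_n)\|>0)\ge1-\delta$.*

The case $\kappa=1$ concerns infinite variance and is much simpler.

**Proposition 3.4.** *Let $\kappa=1$, $1\le p<2$ and $\delta\in(0,1)$. Then iii) holds for some one-dimensional $C^\infty$ problem in $\mathcal P_p$ and some initial point.*

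**Corollary 3.5.** *The convergence $\mathsf d(x_n,\mathcal S)\to0$ holds w.p.1 for every problem in $\mathcal P_p$ and every initial point if and only if $\kappa p\ge2$.*

**Optimality of the fourth moment.** Given $p\in[2,4)$, choose $\kappa\in(1/2,2/p)$ in Th. 3.3 and add a constant to make $F\ge0$. Then $\mathbb E\|\nabla f(x,\xi)\|^2\le C(1+F(x))$. Every hypothesis that [1, Ths. 5.2 and 5.4] place on the problem and on the stepsizes holds, with $p$ in place of $4$. Their joint conclusion $\mathsf d(x_n,\mathcal S)\to0$ fails. By [4], SGD with the same stepsizes has $\nabla F(x_n)\to0$ on this problem.

**Mechanism.** When $\kappa p<2$, one sample can make a coordinate of $v_n$ as large as a power of $n$. That coordinate of $x_n$ is then almost frozen for a time of order $\log n$, time being measured by the sum of the stepsizes. In our example the same sample pushes a second variable over an unstable edge. This moves a third variable across a region where the partial derivative in the frozen coordinate is bounded away from zero. The crossing ends before that coordinate can respond. Each crossing can be made to cost arbitrarily little in $F$, so infinitely many are possible.

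## 4. Objectives with a Continuous Hessian

The example amplifies a push of size $n^{-c}$ within a time of order $\log n$, while $F$ hardly decreases. It uses a fixed negative curvature on arbitrarily short intervals. Continuity of the Hessian excludes this behavior.

**Theorem 4.1.** *Suppose that $p>\max(2,2/\kappa-2)$. For every problem in $\mathcal P_p$ with $F\in C^2$, w.p.1, $\mathsf d(x_n,\mathcal S)\to0$.*

**Corollary 4.2.** *Consider the assertion that $\mathsf d(x_n,\mathcal S)\to0$ w.p.1 for all $\kappa\in(1/2,1]$, all problems in $\mathcal P_p$ and all initial points. It is true if and only if $p\ge4$. Restricted to $C^2$ objectives, it is true for $p>2$ and false for $p<2$.*

**Remaining cases.** For $C^2$ objectives we do not settle the endpoint $p=2$. We also do not claim that Th. 4.1 is optimal for each fixed $\kappa<1$.

## 5. Related Works

The closest result is that of Barakat, Bianchi, Hachem and Schechtman [2, Th. 3.1], for a family of algorithms containing a variant of (2.1). They assume that $(x_n,m_n,v_n)$ is bounded, that $p\ge4$, and that $\sum\gamma_n^{1+p/4}<\infty$, that is, $p>4/\kappa-4$. The condition $p\ge2/\kappa$ is weaker for every $\kappa$. Their stability theorem requires $p=4$ and $\sum\gamma_n^2<\infty$, and their Remark 6 leaves larger stepsizes open. Th. 3.1 covers such stepsizes under different conditions at infinity. We need a noise bound uniform in $x$ and a gradient that does not vanish at infinity, whereas [1, 2] let the variance grow with $F$. The condition of Th. 4.1 amounts to $p>2$ and $\sum\gamma_n^{1+p/2}<\infty$, the classical condition for ordinary stochastic approximation [3, Prop. 4.2].

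Almost sure convergence is also known without momentum [8] and under bounded noise [16]. Jin, Li, Yu and Wang [10] obtain it from second moments, with $\alpha_n$ constant and $\sum(1-\beta_n)<\infty$. In their regime $v_n$ never forgets a sample, so a coordinate is not frozen and then released. The counterexamples of [15, 9] keep $\alpha$ and $\beta$ fixed and use bounded gradients. By Th. 3.2, bounded noise causes no failure in the present regime.

That one large sample can stall an adaptive method is known. It underlies finite-horizon lower bounds in [5, 11, 12], and Prop. 3.4 is an elementary asymptotic form of this effect. Th. 3.3 requires an interaction between coordinates, repeated infinitely often on one fixed problem.

Our Lyapunov function modifies that of [1]. The exponent $2/\kappa$ in the bound on $v_n$ is familiar from strong laws for delayed sums [6]. The last step in the proof of Th. 4.1 adapts the length estimate of Łojasiewicz [14] to a trajectory leaving a critical point.

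## 6. Proofs of Section 3

### 6.1. Preliminaries

Let $t_n=\sum_{k=1}^n\gamma_k$. The *duration* of a set of indices is the sum of its stepsizes. Define
$$A_{n,k}=a\gamma_k\prod_{i=k+1}^n\alpha_i,\qquad B_{n,k}=b\gamma_k\prod_{i=k+1}^n\beta_i .$$
Then $A_{n,k}\le a\gamma_ke^{-a(t_n-t_k)}$ and $\sum_{k\le l}A_{n,k}\le e^{-a(t_n-t_l)}$, and likewise for $B$ with $b$. For large $n$,
$$t_n-t_{\lfloor\sqrt n\rfloor}\ge t_n/3\ge c\log n.\tag{6.1}$$
Also $D_n\le\bar D:=1/(r_1\varepsilon)$ and $c\le D_n\sqrt{1+v_n}\le C$.

Set $\bar g_n=\nabla F(x_{n-1})$ and $\zeta_n=g_n-\bar g_n$. Split $m_n=\bar m_n+\tilde m_n$, where $\bar m_n=\sum_kA_{n,k}\bar g_k$ and $\tilde m_n=\sum_kA_{n,k}\zeta_k$. For $\delta_0>0$ define
$$
\begin{aligned}
W_n&=F(x_{n-1})+\tfrac1{2a}\|\bar m_n\|_{D_n}^2+\delta_0\|\bar g_n-\bar m_n\|_{D_n}^2,\\
Q_n&=\|\bar g_n\|^2_{D_n}+\|\bar m_n\|^2_{D_n}+\|\tilde m_n\|^2 .
\end{aligned}
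$$
The definitions and the Lipschitz continuity of $\nabla F$ give
$$
\begin{gathered}
|x_{n,i}-x_{n-1,i}|\le C\gamma_n\sqrt{D_{n,i}Q_n},\qquad |F(x_n)-F(x_{n-1})|\le C\gamma_nQ_n,\\
0\le W_n-F(x_{n-1})\le CQ_n .
\end{gathered}\tag{6.2}
$$

**Lemma 6.1.** *For $\delta_0$ small enough there are deterministic $c,C,n_0$ such that*
$$W_{n+1}\le W_n-c\gamma_nQ_n+C\gamma_n\|\tilde m_n\|^2\qquad(n\ge n_0).$$

*Proof.* Write $\gamma=\gamma_n$ and note that $\gamma_{n+1}\sim\gamma$. Since $v_{n+1}\ge\beta_{n+1}v_n$ and $r_{n+1}\ge r_n$,
$$D_{n+1}\le\Big(\frac{\bar r_{n+1}}{\beta_{n+1}\bar r_n}\Big)^{1/2}D_n=\Big(1+\frac b2\gamma+o(\gamma)\Big)D_n .$$
In this proof, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ refer to the weights $D_n$. Let $u_n=\bar g_n-\bar m_n$ and $\Delta=\bar g_{n+1}-\bar g_n$. Then $|\Delta|\le L\bar D\gamma|m_n|$, and
$$\bar m_{n+1}=\bar m_n+a\gamma_{n+1}(u_n+\Delta),\qquad u_{n+1}=\alpha_{n+1}(u_n+\Delta).$$
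Put $\theta=1-b/(4a)>0$. Up to errors $o(\gamma)Q_n$, with a deterministic $o(\gamma)$,
$$
\begin{aligned}
F(x_n)-F(x_{n-1})&\le-\gamma\langle\bar m_n+u_n,\bar m_n+\tilde m_n\rangle,\\
\tfrac1{2a}\big(\|\bar m_{n+1}\|^2_{D_{n+1}}-|\bar m_n|^2\big)&\le\tfrac b{4a}\gamma|\bar m_n|^2+\gamma\langle\bar m_n,u_n\rangle,\\
\|u_{n+1}\|^2_{D_{n+1}}-|u_n|^2&\le-2a\theta\gamma|u_n|^2+2L\bar D\gamma|u_n|\big(|\bar m_n|+|\tilde m_n|\big).
\end{aligned}
$$
In the resulting bound on $(W_{n+1}-W_n)/\gamma$, the terms without $\tilde m_n$ are
$$-\theta|\bar m_n|^2-2a\theta\delta_0|u_n|^2+2\delta_0L\bar D|u_n||\bar m_n|.$$
This form is negative definite for small $\delta_0$. Young's inequality handles the other terms. ∎

By a randomized quantile coupling, we may enlarge the probability space and the natural filtration $(\mathcal F_n)$ so that $\|\zeta_n\|\le G_n$. Here $G_n$ is $\mathcal F_n$-measurable, independent of $\mathcal F_{n-1}$, and distributed as $G$.

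Call $k$ an *outlier* if $\gamma_kG_k^2\log(k+1)>1$. Let $O$ be the set of outliers, and let $\nu(n)$ be the last outlier up to $n$, or $0$ if there is none. Markov's inequality gives
$$\mathbb P(k\in O)\le C\big(\gamma_k\log(k+1)\big)^{p/2}.\tag{6.3}$$
Finally, set
$$\ell_n=(\log t_n)^2,\qquad J_n=\{k\le n:t_k>t_n-\ell_n\},\qquad \mathcal E_n=\sum_{k\in J_n}\gamma_kQ_k,\qquad \tilde v_n=\sum_{k\le n}B_{n,k}G_k^2 .$$
By (6.1), $\min J_n>\sqrt n$ for large $n$.

**Lemma 6.2.** *Under the hypotheses of Th. 3.1, the following hold w.p.1.*

*i) $\|\tilde m_n\|=O(n^{-c})$.*

*ii) The sequence $\sum_{k\le n,\,k\notin O}B_{n,k}G_k^2$ is bounded.*

*iii) If $\kappa p\ge2$, then $(\tilde v_n)$ is bounded. In all cases there is $C$ such that, for large $n$, the set $\{k\le n:t_k>t_n-\ell_n/2,\ \tilde v_k\le C\}$ has duration at least $1$.*

*Proof.* We use Freedman's inequality [7]. If martingale increments are bounded by $K$ and their conditional variances sum to at most $V$, their sum exceeds $u$ in absolute value with probability at most $2\exp(-u^2/(2V+2Ku))$.

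i) Since $\mathbb EG^p<\infty$, w.p.1 $G_k\le k^{1/p}$ for large $k$. Let $\zeta_k'=\zeta_k\mathbf 1_{G_k\le k^{1/p}}$, so that $\|\mathbb E(\zeta'_k|\mathcal F_{k-1})\|\le Ck^{-1/p}$. Splitting at $k=\sqrt n$ and using (6.1) and $\kappa p>1$, we get
$$\max_kA_{n,k}k^{1/p}+\sum_kA_{n,k}k^{-1/p}\le Cn^{-c}.$$
Thus the conditional means and the finitely many truncated terms contribute $O(n^{-c})$ to $\tilde m_n$. To each coordinate of the centered part, apply Freedman's inequality with $K,V\le Cn^{-c}$ and $u=n^{-c/3}$. The Borel–Cantelli lemma concludes.

ii) The summands are independent and nonnegative, with total mean at most $\mathbb EG^2$. By (6.1), each is at most $C/\log n$. Apply the same inequality with $K,V\le C/\log n$ and a large constant $u$.

iii) If $(\kappa,p)=(1,2)$, the strong law bounds the sums of $\gamma_kG_k^2$ over dyadic blocks. These blocks have durations bounded below, so $(\tilde v_n)$ is bounded.

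Let $p>2$. By (6.3), $\sum_{k\in J_n}\mathbb P(k\in O)\le Cn^{-c}$, so $\mathbb P(|O\cap J_n|\ge K)\le(Cn^{-c})^K$. This is summable for a large fixed $K$. Hence $|O\cap J_n|$ is bounded w.p.1, and so is the number of outliers per unit time. With ii) and $G_k=O(k^{1/p})$, this yields
$$\tilde v_k\le C+Ck^{(2/p-\kappa)_+}e^{-b(t_k-t_{\nu(k)})}.$$
The right side is bounded if $\kappa p\ge2$. Otherwise $\kappa<1$ and $\ell_n\ge c\log^2n$. The interval $(t_n-\ell_n/2,t_n]$ contains a subinterval of length $c\ell_n$ without outliers, and $\tilde v_k\le C$ during its last two units of time. ∎

**Lemma 6.3.** *Under the same hypotheses, w.p.1 there is $C$ such that, for all large $n$ with $\mathcal E_n\le1$,*
$$\min_{k\in J_n}\|\bar g_k\|^2\le C\mathcal E_n,\qquad\|\nabla F(x_n)\|^2\le C\ell_n\mathcal E_n,\qquad\max_{k\in J_n\cup\{n+1\}}|W_{n+1}-F(x_{k-1})|\le C\mathcal E_n .$$

*Proof.* By (6.2) and the Cauchy–Schwarz inequality, for $i\le l$ in $J_n\cup\{n+1\}$,
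$$\|\bar g_l-\bar g_i\|^2\le C(t_{l-1}-t_{i-1})\mathcal E_n.\tag{6.4}$$
Choose $k$ in the set of Lemma 6.2 iii) with $Q_k\le\mathcal E_n$.

Lemmas 6.1 and 6.2 i) give $\|\bar g_i\|^2\le2L(W_i-\inf F)\le Ct_n$ for $i\le n$. The indices preceding $J_n$ therefore contribute at most $Ct_ne^{-b\ell_n/2}=o(1)$ to $\sum_iB_{k,i}\|\bar g_i\|^2$. By (6.4), the other indices contribute at most $2\|\bar g_k\|^2+C$. Since $\tilde v_k\le C$, we obtain $v_k\le C(1+\|\bar g_k\|^2)$. Hence
$$1\ge\mathcal E_n\ge Q_k\ge c\,\frac{\|\bar g_k\|^2}{1+\|\bar g_k\|}.$$
This proves the first bound, and (6.4) gives the second.

Next, $F(x_n)\le W_{n+1}\le W_k+C\mathcal E_n\le F(x_{k-1})+C\mathcal E_n$. By (6.2), the values $F(x_{i-1})$, $i\in J_n\cup\{n+1\}$, differ by at most $C\mathcal E_n$. This proves the third bound. ∎

### 6.2. Proofs of Ths. 3.1 and 3.2

**Proof of Th. 3.1.** Let $n^-=\min J_n$. By Lemmas 6.1 and 6.2 i), w.p.1 there is a sequence $\eta_n=O(n^{-c})$ such that, for large $n$,
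$$W_l\le W_k-c\sum_{i=k}^{l-1}\gamma_iQ_i+\eta_n\qquad(n^-\le k\le l\le n+1).\tag{6.5}$$
Call $n$ *ascending* if $W_{n+1}\ge W_{n^-}$. Along ascending indices, $\mathcal E_n\le C\eta_n\to0$. Lemma 6.3 then gives points $x'_n$ with $\nabla F(x_n')\to0$ and $W_{n+1}-F(x'_n)\to0$. These points are bounded by Assumption 2.2, so
$$\mathsf d(W_{n+1},F(\mathcal S))\to0\quad\text{along ascending indices}.\tag{6.6}$$
If $W_{n+1}$ is a record high, then $n$ is ascending. As $F(\mathcal S)$ is compact, $(W_n)$ is bounded. By coercivity, so is $(x_n)$.

Suppose that $(W_n)$ does not converge. Choose levels $\liminf W_n<u'<u<\limsup W_n$ with $u\notin F(\mathcal S)$. Take a large $k$ with $W_k<u'$, and let $n+1$ be the first later index with $W_{n+1}>u$. By (6.5), $k<n^-$ and $W_{n+1}\le u+\eta_n$. Thus $n$ is ascending, and letting $k\to\infty$ contradicts (6.6).

Therefore $(W_n)$ converges, and (6.5) gives
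$$\mathcal E_n\to0.\tag{6.7}$$
By Lemma 6.3, $F(x_n)$ has the same limit as $W_n$, and this limit is a critical value. ∎

**Proof of Th. 3.2.** We first note that, for any fixed $K$ and large $n$,
$$v_k\le K\ \text{ whenever }t_n-2<t_k\le t_n\quad\Longrightarrow\quad\|\nabla F(x_n)\|^2\le C_K\mathcal E_n.\tag{6.8}$$
Indeed, one of these indices has $Q_k\le\mathcal E_n$ and $D_k\ge c_K$, and (6.4) applies.

If $\kappa p\ge2$, then $(v_n)$ is bounded by Th. 3.1 and Lemma 6.2 iii). Hence $\nabla F(x_n)\to0$. This implies $\mathsf d(x_n,\mathcal S)\to0$ and $\bar m_n\to0$, so $m_n\to0$ as well. ∎

### 6.3. Proof of Th. 3.3

The classes $\mathcal P_p$ decrease with $p$. We may therefore increase $p$ and assume $p>2$ and $1<\kappa p<2$. Point ii) will then follow from Th. 3.1.

#### 6.3.1. Construction

Set
$$\underline\omega=\frac2{\varepsilon+2},\quad\bar\omega=2\bar D,\quad c_0=\frac{1-e^{-a}}4,\quad c_1=c_0\underline\omega,\quad\lambda=\min\Big(\frac12,\frac a{12\bar\omega}\Big),\quad\tau=\frac{2/p-\kappa}4 .$$
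Choose $\Lambda\ge1$ with $\log(1+c_1\Lambda/2)\ge12b/\tau$. For $j\ge1$ let $s_j=1-2^{1-j}$, and define
$$h(z)=\min\{\Lambda(z-s_j),\ \lambda(s_{j+1}-z)\}\quad\text{on }[s_j,s_{j+1}],\qquad h=0\quad\text{outside }[0,1),$$
$$\varphi_j(z)=-\lambda\int_0^z\min\{1,(s_{j+1}-u)_+\}\,du .$$
Fix $C^\infty$ functions as follows.

- The function $\psi_j:\mathbb R\to[0,1]$ rises from $0$ to $1$ in the middle third of $[s_j,s_{j+1}]$. It returns to $0$ in the middle third of $[s_{j+1},s_{j+2}]$ and is locally constant elsewhere.
- The function $V:\mathbb R\to[0,4]$ has $-1\le V'\le0$, with $V'=-1$ on $[-2,3/4]$ and $V'=0$ outside $[-3,1]$.
- The function $\chi:\mathbb R\to[0,1/8]$ is supported in $[-1/2,1/2]$, equals $1/8$ on $[-1/4,1/4]$, and has $|\chi'|\le1$.

Choose $\mu_j>0$ so small that $\mu_j\|\psi_j\|_{C^2}\le\lambda2^{-j}$ and $16\mu_j|\psi_j'|\le h$. Let
$$\Phi(y,z,w)=-\int_0^zh+\sum_{j\ge1}\mu_j\psi_j(z)V\big((-1)^jw\big)+\lambda\chi(w)\sin y .$$
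This function is bounded, and its gradient is bounded and Lipschitz. At most two of the $\psi_j'$ are nonzero at any point, so
$$h/2\le-\partial_z\Phi\le2h,\qquad|\partial_w\Phi|\le2\lambda,\qquad w\,\partial_w\Phi\ge0\ \text{ if }|w|\ge1.\tag{6.9}$$

The algorithm runs in the coordinates $x=(y,z^+,z^-,w^+,w^-)$. Write $z=z^++z^-$ and $\bar z=z^+-z^-$, and define $w,\bar w$ in the same way. The doubling puts noise in every coordinate without putting additive noise in $z$ or $w$.

An increasing sequence of large integers $N_j$, with $\sum_j1/\log N_j\le1/2$, will be chosen below. Put
$$\pi_j=\frac1{N_j\log N_j},\qquad\Gamma_j=N_j^{1/p}.$$
A sample is a pair $\xi=(\sigma,\iota)$ consisting of a fair sign $\sigma$ and an independent *label* $\iota\in\{-1,0,1,\dots\}$. We take $\mathbb P(\iota=-1)=1/2$ and $\mathbb P(\iota=j)=\pi_j$ for $j\ge1$, and give the remaining mass to $0$. Define
$$
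f(x,\xi)=\frac{y^2+(|z|-2)_+^2+(|w|-2)_+^2}2+
\begin{cases}
\sqrt{1+\bar z^2}+\sqrt{1+\bar w^2}+\sigma(y+\bar z+\bar w),&\iota=-1,\\
\Phi(y,z,w),&\iota=0,\\
\Phi(y,z,w)+\varphi_j(z)+\sigma\Gamma_jy,&\iota=j\ge1.
\end{cases}
$$
The initial point has $y=z=\bar z=\bar w=0$ and $w=1$.

For $j\ge0$, *problem $j$* is obtained by replacing each label larger than $j$ by $0$. Its law depends only on $N_1,\dots,N_j$. We run all these problems with the same samples. In each of them, and in the full problem,
$$\partial_yF=y+\tfrac\lambda2\chi(w)\cos y.\tag{6.10}$$

**Lemma 6.4.** *The full problem belongs to $\mathcal P_p$ and satisfies i). Each problem $j$ belongs to $\mathcal P_q$ for every $q\ge1$.*

*Proof.* The sample gradients have a common Lipschitz constant. The noise is at most $C+\Gamma_\iota\mathbf 1_{\iota\ge1}$, and $\sum_j\pi_j\Gamma_j^p<\infty$. In problem $j$ the noise is bounded. The label $-1$ gives each partial derivative a second moment of at least $1/2$.

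The function $F$ is coercive. Its derivative in any of the variables $y,z,w,\bar z,\bar w$ is bounded away from zero when that variable is large in absolute value.

By (6.9), a critical point has $\bar z=\bar w=0$ and $|z|,|w|\le2$. Moreover, $z$ is a common zero of $h$ and of the $\varphi_j'$ present in the problem. These zeros form countably many intervals of $[-2,2]$, possibly single points, on each of which $F$ does not depend on $z$. On each, $F$ reduces to a $C^\infty$ function of $(y,w)\in\mathbb R\times[-2,2]$. By Sard's theorem, $F(\mathcal S)$ is Lebesgue null. ∎

#### 6.3.2. Motion of $z$ and $w$

While $|z|,|w|\le2$, the sample derivatives in $z^+$ and $z^-$ are equal if $\iota\ge0$ and opposite if $\iota=-1$. They are bounded by $2$ in absolute value. These two coordinates therefore share the same $D_n$, and the same holds for $w^\pm$. Thus each $u\in\{z,w,-w\}$ obeys
$$u_n=u_{n-1}+\gamma_n\omega_nM_n,\qquad M_n=\alpha_nM_{n-1}+a\gamma_nq_n,\qquad\omega_n\in[\underline\omega,\bar\omega].\tag{6.11}$$
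Here $M_0=0$, and the *force* $q_n=-\partial_uf(x_{n-1},\xi_n)$ vanishes when $\iota_n=-1$.

Hoeffding's inequality and the Borel–Cantelli lemma show that, w.p.1,
$$\sum_{k:\ t_n-1<t_k\le t_n}A_{n,k}\mathbf 1_{\iota_k\ge0}\to\frac{1-e^{-a}}2 .$$
Let $n_1$ be a random index from which on this sum is at least $c_0$ and $\gamma_n\le1$. It is the same in all the problems.

For $n>l$, write $M_n=M_l\prod_{i=l+1}^n\alpha_i+\sum_{k>l}A_{n,k}q_k$. This decomposition has two consequences.

- **Inertia.** The first term contributes at most $\bar\omega|M_l|/a$ to the total displacement after step $l$. For $u=\pm w$ this is at most $1/6$, and so is the size of a single step.
- **Progress.** Let $t\ge\max(t_l,t_{n_1})$. Suppose that $q_k\ge0$ for $t_l<t_k\le t+3$, and that $q_k\ge q\mathbf 1_{\iota_k\ge0}$ for $t<t_k\le t+3$, where $q\ge0$. The second term is then at least $c_0q$ for $t+1<t_n\le t+3$. It therefore advances $u$ by at least $c_1q$ during $(t,t+3]$.

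**Lemma 6.5.** *For every realization, $|w_n|\le2$ and $(z_n)$ is nondecreasing. For $j\ge0$, one has $z_n\le s_{j+1}$ as long as no label larger than $j$ has occurred.*

*Proof.* We argue by induction on $n$, so that (6.11) applies. The force on $w$ points inwards when $|w|\ge1$, and the inertia bound gives $|w_n|\le4/3$.

For $z$, put $\Delta_n=s_{j+1}-z_n$. We show that $0\le M_n\le6\lambda\Delta_n$, which holds at $n=0$. By (6.9), $0\le q_n\le3\lambda\Delta_{n-1}$. Hence
$$0\le M_n\le6\lambda\Delta_{n-1}(1-a\gamma_n/2),\qquad\Delta_n\ge\Delta_{n-1}(1-6\lambda\bar\omega\gamma_n)\ge\Delta_{n-1}(1-a\gamma_n/2).\qquad∎$$

Let $z(t)$ be the value of $z_n$ at the last $n$ with $t_n\le t$. The progress bound with $l=0$ gives
$$z(t+3)\ge z(t)+\frac{c_1}2\min_{[z(t),z(t+3)]}h\qquad(t\ge t_{n_1}).\tag{6.12}$$

#### 6.3.3. One Crossing

Let $\mathcal G_j$ be the event that the iterates of problem $j$ have the following properties:

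(a) $s_{j+1}-z_n=o(\gamma_n^3)$;

(b) $(-1)^jw_n\ge1/2$ for all large $n$;

(c) if $j\ge1$, there is $n\in[N_j,N_j^2]$ with $|w_n|\le1/4$ and $|y_n|\le\mu_j$.

In problem $0$ we have $z_n\equiv0$ and $w_n\equiv1$, so $\mathcal G_0$ is certain.

**Lemma 6.6.** *For fixed $N_1,\dots,N_{j-1}$, $\mathbb P(\mathcal G_{j-1}\setminus\mathcal G_j)\to0$ as $N_j\to\infty$.*

*Proof.* Write $N=N_j$, and let $\nu$ be the first occurrence of the label $j$. Problems $j-1$ and $j$ have the same iterates before $\nu$.

Th. 3.2 applies to problem $j-1$. By (b) and (6.10), its iterates satisfy $y_n\to0$ and $m_n\to0$ almost surely on $\mathcal G_{j-1}$. Thus, on $\mathcal G_{j-1}$ and outside an event of probability $o(1)$ as $N\to\infty$, all of the following hold:

- $n_1\le N\le\nu\le N\log^2N$;
- the label $j$ does not recur in the $N$ steps after $\nu$;
- $s_j-z_{\nu-1}\le\gamma_\nu^3$ and $(-1)^jw_{\nu-1}\le-1/2$;
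- $|y_{\nu-1}|\le\mu_j/4$ and $\|m_{\nu-1}\|\le1$.

We show that these facts imply $\mathcal G_j$ for large $N$. Put $T=(\tau/b)\log N$ and $I=\{n\ge\nu:t_n\le t_\nu+T\}$. Since $\kappa<1$, we have $I\subset[\nu,\nu+N]\subset[N,N^2]$. Below, $C_j$ denotes deterministic constants independent of $N$.

*i) The coordinate $y$ is frozen on $I$.* For large $k$, $\beta_k\ge e^{-2b\gamma_k}$. So on $I$ the $y$-coordinate of $v_n$ is at least
$$b\gamma_\nu(\Gamma_j-2)^2e^{-2bT}=N^{2\tau-o(1)}\ge N^\tau.$$
While $|y|\le1$, the $y$-coordinate of $m_n$ is at most $C_j+a\gamma_\nu\Gamma_j$ in absolute value, and $\gamma_\nu\Gamma_j\to0$ because $\kappa p>1$. Hence $y$ moves by at most $C_jTN^{-\tau/2}=o(1)$. It follows that $|y_n|\le\mu_j/2$ throughout $I$.

*ii) The variable $z$ leaves $s_j$.* The force at step $\nu$ is at least $\lambda2^{-j}$, so
$$z_\nu-s_j\ge\underline\omega a\lambda2^{-j}\gamma_\nu^2-\gamma_\nu^3\ge N^{-2}.$$
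Until $z$ passes the maximizer of $h$ on $[s_j,s_{j+1}]$, (6.12) multiplies $z-s_j$ by at least $1+c_1\Lambda/2$ every three units of time. By the choice of $\Lambda$, this phase lasts at most $T/2+3$.

Afterwards, (6.12) and Lemma 6.5 give
$$0\le s_{j+1}-z(t+3)\le\frac{s_{j+1}-z(t)}{1+c_1\lambda/2}.$$
This proves (a), since $t_n\asymp n^{1-\kappa}$. It also shows that, from time $t_\nu+T/2+C_j$ on, $z$ stays in the last third of $[s_j,s_{j+1}]$. There $\psi_j=1$ and every other $\psi_i$ vanishes.

*iii) The variable $w$ crosses during $I$.* Let $u=(-1)^jw$. From that time on, while $n\in I$ and $u\le3/4$, the force on $u$ is at least
$$(\mu_j-|y|)\mathbf 1_{\iota\ge0}\ge\tfrac12\mu_j\mathbf 1_{\iota\ge0}.$$
By the inertia and progress bounds, $u$ exceeds $3/4$ within a further time $C_j$. For large $N$ this happens inside $I$. Since $u_{\nu-1}\le-1/2$ and each step is at most $1/6$, some $n\in I$ has $|w_n|\le1/4$. This proves (c).

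From then on, the force on $u$ is nonnegative whenever $u\ge1/2$, whatever the value of $y$. By the inertia bound, $u$ stays above $3/4-1/6>1/2$. This proves (b). ∎

**End of the Proof of Th. 3.3.** Choose the $N_j$ successively so large that
$$\mathbb P(\mathcal G_{j-1}\setminus\mathcal G_j)\le\delta2^{-j-1},\qquad\log N_j\ge2^{j+1},\qquad\pi_jN_{j-1}^2\le\delta2^{-j-1},$$
with $N_0=1$. With probability at least $1-\delta$, every $\mathcal G_j$ holds and no label $j\ge1$ occurs in the first $N_{j-1}^2$ steps.

On this event, for each $j$, the iterates of the full problem coincide with those of problem $j$ up to step $N_j^2$. By (c), (6.10) and $\mu_j\to0$,
$$\limsup_n\|\nabla F(x_n)\|\ge\lambda/16.\qquad∎$$

### 6.4. Proof of Prop. 3.4

Choose $p<q<q'<2$. Let $f(x,\xi)=\sqrt{1+x^2}+\xi x$, where $\xi$ is symmetric and $\mathbb P(|\xi|>u)=u^{-q}$ for $u\ge1$. This problem belongs to $\mathcal P_p$.

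By the Borel–Cantelli lemma, w.p.1, $\max_{n/2<k\le n}|\xi_k|\ge n^{1/q'}$ for large $n$. As $B_{n,k}\ge c/n$ for these $k$, we get $D_n\le Cn^{1/2-1/q'}$. Moreover $|m_n|\le Z_n:=1+\sum_kA_{n,k}|\xi_k|$, and $\sup_n\mathbb EZ_n<\infty$. Therefore
$$\sum_n|x_n-x_{n-1}|\le C\sum_nn^{-1/2-1/q'}Z_n<\infty\qquad\text{w.p.1}.$$
This random bound does not depend on $x_0$. For $x_0$ large, $x_n\ge1$ for all $n$ with probability at least $1-\delta$. ∎

## 7. Proofs of Section 4

### 7.1. Proof of Th. 4.1

By Th. 3.2 we may assume $\kappa<1$. The hypotheses give $\kappa p>\kappa(1+p/2)>1$, so Sections 6.1 and 6.2 apply.

*i) Outliers eventually occur only when $\mathcal E_n$ is small.* Let $n_0$ be as in Lemma 6.1. The variable $W_{n_0}$ is integrable, because $D_n\le\bar D$, $\nabla F$ is Lipschitz and $\mathbb EG^2<\infty$. Also $\mathbb E\|\tilde m_k\|^2\le C\sum_iA_{k,i}^2$. Summing the inequality of Lemma 6.1 gives
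$$\sum_{k=n_0}^N\gamma_k\mathbb EQ_k\le C+C\sum_{k\le N}\gamma_k^2\le CN^{(1-2\kappa)_+}\log N.$$
For each $k$, the indices $n\in(N,2N]$ with $k\in J_n$ have duration $O(\log^2N)$. The event $\{n+1\in O\}$ is independent of $\mathcal E_n$. So (6.3) and Markov's inequality give, for $s>0$,
$$\sum_{N<n\le2N}\mathbb P\big(n+1\in O,\ \mathcal E_n>n^{-s}\big)\le CN^{\,s-\kappa(p/2-1)+(1-2\kappa)_+}(\log N)^C.$$
By the hypothesis on $p$, the exponent is negative for small $s$. Summing over dyadic $N$, we obtain that w.p.1
$$\mathcal E_{\nu-1}\le(\nu-1)^{-s}\qquad\text{for all large }\nu\in O.\tag{7.1}$$

*ii) Reduction to the motion after one outlier.* Fix an outcome for which (7.1) and the almost sure conclusions of Sections 6.1 and 6.2 hold. Suppose, for a contradiction, that $\|\nabla F(x_n)\|$ is bounded away from zero along a subsequence. From now on $n$ is large and belongs to this subsequence.

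Put $\nu=\nu(n)$ and $\Pi_k=\prod_{i=\nu+1}^k\beta_i$. By Lemma 6.2 ii) and the boundedness of $(x_k)$,
$$\Pi_kv_\nu\le v_k\le\Pi_kv_\nu+C\qquad(\nu\le k\le n).\tag{7.2}$$
Moreover $v_\nu\le Cn$, since $G_k=O(k^{1/p})$. By (6.7) and (6.8), we must therefore have
$$t_n-t_\nu\le(2/b)\log n.\tag{7.3}$$
In particular $\nu\in J_n$. By (7.1) and Lemma 6.3, there is $s'>0$ such that, with $\varrho=n^{-s'}$,
$$\|\nabla F(x_{\nu-1})\|+\big(W_\nu-F(x_{\nu-1})\big)+\eta_n\le\varrho^3.\tag{7.4}$$
For $\nu\le k\le n+1$, define
$$u_k=x_{k-1}-x_{\nu-1},\qquad Y_k=\sum_{i=\nu}^{k-1}\gamma_iQ_i,\qquad R_k=\varrho+\sum_{i=\nu}^{k-1}\gamma_i\sqrt{Q_i}.$$
Then $Y_k\le\mathcal E_n\to0$ and $\|u_k\|\le CR_k$. Since $\|\nabla F(x_n)\|\le\varrho^3+L\|u_{n+1}\|$,
$$R_{n+1}\ge c.\tag{7.5}$$

*iii) An inequality from the quadratic model.* Pass to a further subsequence along which $x_{\nu-1}\to x^*$, and let $H=\nabla^2F(x^*)$. Fix $\theta\in(0,1/2]$. By (6.5), (7.4) and the continuity of the Hessian, there is $\rho_\theta>0$ such that, for large $n$ and $R_k\le\rho_\theta$,
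$$
\begin{gathered}
\|\bar g_k-Hu_k\|\le\theta R_k,\\
cY_k\le F(x_{\nu-1})-F(x_{k-1})+\varrho^3\le\tfrac12|u_k^THu_k|+\theta R_k^2.
\end{gathered}\tag{7.6}
$$

For $k\le n$, let $P_k$ be the projection on the coordinates $i$ with $\Pi_kv_{\nu,i}\le1$. Let $\phi_k\in[0,1]$ be the maximum of $(\Pi_kv_{\nu,i})^{-1/4}$ over the other coordinates, or $0$ if there are none. By (7.2) and (6.2),
$$\|P_k\bar g_k\|^2\le CQ_k,\qquad\|u_k-P_ku_k\|\le C\phi_kR_k.$$

Every symmetric matrix $M$ satisfies $|u^TMu|\le\|M^+\|\,\|Mu\|^2$, where $M^+$ is its pseudo-inverse. Apply this to $M=P_kHP_k$, which takes finitely many values. We get
$$|u_k^THu_k|\le C\|P_kHP_ku_k\|^2+C\phi_kR_k^2\le CQ_k+C(\theta+\phi_k)R_k^2 .$$
Together with (7.6), this gives a constant $C_0\ge1$, independent of $\theta$ and $n$, such that
$$Y_k\le C_0Q_k+C_0(\theta+\phi_k)R_k^2\qquad\text{whenever }R_k\le\rho_\theta.\tag{7.7}$$

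If $\phi_k>\theta$, then $1<\Pi_kv_{\nu,i}<\theta^{-4}$ for some $i$. Since $\Pi_k$ decays at rate at least $b$,
$$\text{the set }\{k:\phi_k>\theta\}\text{ has duration at most }C\log(1/\theta).\tag{7.8}$$

*iv) At some time, $R_k$ is at most a constant times $\sqrt{Y_k}$.* We claim that, for a large constant $K$ and all large $n$, some $k_0\in[\nu,n+1]$ satisfies $R_{k_0}\le K\sqrt{Y_{k_0}}$.

Suppose not. If $\{l,\dots,k-1\}$ has duration at most $K^2/4$, the Cauchy–Schwarz inequality gives
$$R_k-R_l\le\tfrac K2\sqrt{Y_k}<\tfrac12R_k.$$
By (7.3), $[\nu,n]$ splits into at most $2+CK^{-2}\log n$ such blocks, and $R$ at most doubles on each. Thus $R_{n+1}\le4n^{-s'+C/K^2}$, which contradicts (7.5) if $K$ is large.

*v) This bound persists.* Let $K'>\max(K,1)$ be a constant to be chosen, and put $\theta=1/(4C_0K'^2)$. We prove by induction that $R_l\le K'\sqrt{Y_l}$ for $k_0\le l\le n+1$.

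Assume this at all $k\in[k_0,l)$. For large $n$ these indices satisfy $R_k\le K'\sqrt{\mathcal E_n}\le\rho_\theta$. If $\phi_k\le\theta$, then (7.7) gives $Y_k\le2C_0Q_k$. Hence $Y_{k+1}\le C_1^2Q_k$ with $C_1^2=2C_0+\gamma_0$, and
$$\gamma_k\sqrt{Q_k}\le C_1\frac{Y_{k+1}-Y_k}{\sqrt{Y_{k+1}}}\le2C_1\big(\sqrt{Y_{k+1}}-\sqrt{Y_k}\big).$$
For the indices with $\phi_k>\theta$, use (7.8) and the Cauchy–Schwarz inequality. Summing both contributions gives
$$R_l\le\Big(K+2C_1+\sqrt{C\log(4C_0K'^2)}\Big)\sqrt{Y_l}.$$
The constants $K,C_0,C_1,C$ do not depend on $K'$. The factor in parentheses is therefore at most $K'$ when $K'$ is large, which closes the induction.

We conclude that $R_{n+1}\le K'\sqrt{\mathcal E_n}\to0$, contradicting (7.5). Hence $\nabla F(x_n)\to0$. Since $(x_n)$ is bounded, $\mathsf d(x_n,\mathcal S)\to0$. ∎

### 7.2. Proof of Cor. 4.2

The inequality $\kappa p\ge2$ holds for all $\kappa\in(1/2,1]$ exactly when $p\ge4$, so the first claim follows from Cor. 3.5. In this range $2/\kappa-2<2$, so the second follows from Th. 4.1 and Prop. 3.4. ∎
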